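# A SHORT CALCULATION OF THE CAPACITY OF HYPERBOXES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

Take $N$ independent, identically distributed points with $D$ independent, continuously distributed coordinates, and split them into two classes by fair coin tosses. Bitner found that, for large $D$, the probability that a box with sides parallel to the axes separates the classes falls from one to zero near $N=4D/\ln 2D$. We give a short, self-contained proof. One direction is a union bound, and the other follows by moving a single point to the opposite class.

## Section 1. Introduction

A family of decision regions is useful in pattern recognition only if some member of it separates the two classes in the data. Cover [1] measured this ability by assigning classes to $N$ points at random and asking for the probability that the resulting *dichotomy* can be achieved. For hyperplanes in $D$ dimensions, the probability falls abruptly from one to zero near $N=2D+2$. The location of such a fall is called the *capacity*.

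Bitner [2], [3] asked the same question for *hyperboxes*, the regions $\{x : a_i\le x_i\le b_i,\ 1\le i\le D\}$. His main theorem [3, Theorem 5.1] concerns random points with independent continuous coordinates. It says that if $D=c(N/4)\ln(N/2)$, the probability tends to zero for $c<1$ and to one for $c>1$. The capacity is therefore asymptotic to $4D/\ln 2D$.

The argument in [3] approximates the problem by a coupon collector's problem, treats that problem by inclusion and exclusion, and estimates the random number of coupons drawn. Several of these approximations are made without error bounds, and only the case $c<1$ is written out. We know of no later proof.

In this paper we prove both cases from one elementary fact: a given point is neither first nor last in a random ordering of $k\ge2$ points with probability $1-2/k$. We need no coupon collector's theorem, no integrals, and no variance other than that of $N$ coin tosses. The same calculation justifies the finer value $4D/(\ln 2D-\ln\ln 2D)$ suggested in [3].

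From [3] we keep the reduction to random orderings, the use of nearly equal class sizes, and the names of two events. Lemma 2.1 is the familiar exchange between "inside the hull of the other points" and "not extreme", which goes back to Efron [4] and also underlies the sampling lemma of Gärtner and Welzl [5]. Lemma 3.2 is a switching argument, a standard device in enumeration. It rests on the fact that deleting a non-extreme point does not change a hull; Ardila and Maneva [6, Theorem 3.1] give a general counting identity based on that fact. What we add is the use of one such deletion, together with an exact independence, in place of the coupon collector analysis. None of the cited results is needed in the proofs.

Section 2 describes the model. Section 3 proves two inequalities for fixed classes, and Section 4 deduces the capacity from them. Section 5 is the conclusion.

## Section 2. The Dichotomization Probability

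The model is that of [3]. The $N$ points are independent and identically distributed. The $D$ coordinates of a point are independent, and each has an arbitrary continuous distribution. Every point is put in class $A$ or class $B$ by its own fair coin, independently of the coordinates.

Ties have probability zero. Listing the points from left to right in each dimension thus gives $D$ independent, uniformly random orderings, which we call the *lists*.

**Notation:** $A$ and $B$ also denote the sets of points in the two classes, and $n=|A|$, $m=|B|=N-n$. For a nonempty set $S$ of points, $\operatorname{box}(S)$ is the smallest hyperbox containing $S$. We write

$$q(k)=(1-2/k)^D .$$

**Definition:** The event BOXAS occurs if some hyperbox contains all of $A$ and no point of $B$. The event CANBOX occurs if this holds either as stated or with the two classes interchanged.

For nonempty $A$, BOXAS says exactly that $\operatorname{box}(A)$ contains no point of $B$. Since the two classes play symmetric roles,

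$$\operatorname{Prob}(\mathrm{BOXAS})\le \operatorname{Prob}(\mathrm{CANBOX})\le 2\operatorname{Prob}(\mathrm{BOXAS}). \tag{2.1}$$

**Lemma 2.1:** Among $k\ge2$ specified points, a given one lies in the box of the other $k-1$ with probability $q(k)$.

**Proof:** This happens if and only if the point is neither first nor last of the $k$ in any list. The probability is $1-2/k$ for one list, and the lists are independent. ∎

Informally, both classes have about $N/2$ points, so the expected number of class $B$ points in $\operatorname{box}(A)$ is about $(N/2)e^{-4D/N}$. The next section shows that BOXAS is likely when this number is small and unlikely when it is large.

## Section 3. The Behavior of BOXAS

In this section the classes are fixed, with $n\ge3$, and only the lists are random. The probability of BOXAS then depends on the classes only through their sizes, and we denote it by $P_n$.

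**Lemma 3.1:** $\;1-P_n\le m\,q(n+1)$.

**Proof:** By Lemma 2.1, each of the $m$ points of $B$ lies in $\operatorname{box}(A)$ with probability $q(n+1)$. Add these probabilities. ∎

**Lemma 3.2:** $\;P_n\le \dfrac{1}{(m+1)\,q(n)}$.

**Proof:** Fix $a\in A$, put $A'=A\setminus\{a\}$, and let INSIDE be the event $a\in\operatorname{box}(A')$.

Erase the names of the class $A$ points from every list, leaving blanks in their places. What remains determines whether BOXAS occurs. Given what remains, the erased names fill the blanks in uniformly random order, independently in the different lists. INSIDE occurs when $a$ never fills the first or the last blank, and this has conditional probability $q(n)$. Hence

$$\operatorname{Prob}(\mathrm{BOXAS}\text{ and }\mathrm{INSIDE})=P_n\,q(n).$$

Now move $a$ to the other class. If BOXAS and INSIDE both occur, then $\operatorname{box}(A')=\operatorname{box}(A)$, so $a$ is the *only* point of $B\cup\{a\}$ in $\operatorname{box}(A')$. By symmetry, each of the $m+1$ points of $B\cup\{a\}$ has the same probability of being the only one in $\operatorname{box}(A')$. These $m+1$ events are disjoint, so $P_n\,q(n)\le 1/(m+1)$. ∎

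## Section 4. Calculating the Capacity

It remains to put $n$ and $m$ near $N/2$ in the two lemmas.

**Theorem 4.1:** In the model of Section 2, let $N\to\infty$, let $D$ depend on $N$, and put

$$x=4D/N-\ln(N/2).$$

If $x\to-\infty$ then $\operatorname{Prob}(\mathrm{CANBOX})\to0$.

If $x\to+\infty$ then $\operatorname{Prob}(\mathrm{CANBOX})\to1$.

In particular, let $D=c(N/4)\ln(N/2)$, rounded to an integer, with $c>0$ fixed. Then the limit is $0$ for $c<1$ and $1$ for $c>1$.

**Proof:** By Chebyshev's inequality, $|n-N/2|\le N^{2/3}$ with probability tending to one. Uniformly for such $n$, each of $n$, $n+1$, $m$ and $m+1$ is $(N/2)(1+O(N^{-1/3}))$. Since $\ln q(k)=-(2D/k)(1+O(1/k))$, both $m\,q(n+1)$ and $(m+1)\,q(n)$ have logarithm

$$\ln(N/2)-4D/N+O\!\left(N^{-1/3}(1+4D/N)\right)=-(1+o(1))\,x.$$

The equality uses $4D/N=x+\ln(N/2)$ and $|x|\to\infty$. Lemmas 3.1 and 3.2 now give, uniformly for these $n$,

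$$1-e^{-(1+o(1))x}\;\le\; P_n\;\le\; e^{(1+o(1))x}.$$

Averaging over $n$, we find that $\operatorname{Prob}(\mathrm{BOXAS})$ tends to $0$ if $x\to-\infty$ and to $1$ if $x\to+\infty$. By (2.1), so does $\operatorname{Prob}(\mathrm{CANBOX})$. In the particular case, $x=(c-1)\ln(N/2)+o(1)$. ∎

**Theorem 4.2:** In the same model, the capacity of hyperboxes is asymptotic to $4D/\ln 2D$. That is, for fixed $0<\varepsilon<1$ and $D\to\infty$,

$$\operatorname{Prob}(\mathrm{CANBOX})\to
\begin{cases}
1 & \text{if } N\le(1-\varepsilon)\,4D/\ln 2D,\\
0 & \text{if } N\ge(1+\varepsilon)\,4D/\ln 2D.
\end{cases}$$

**Proof:** Deleting a point preserves CANBOX, so its probability is nonincreasing in $N$. We may therefore take $N\sim t\cdot 4D/\ln 2D$ with $t=1\pm\varepsilon$. Then $\ln(N/2)\sim\ln 2D$, so $x=(1/t-1+o(1))\ln 2D$. Apply Theorem 4.1. ∎

**Remark:** Let $D\to\infty$, and let $N$ be $4D/(\ln 2D-\ln\ln 2D+s)$ rounded to an integer, where $s=o(\ln D)$. Then $\ln(N/2)=\ln 2D-\ln\ln 2D+o(1)$, and so $x=s+o(1)$. The probability therefore tends to one if $s\to+\infty$ and to zero if $s\to-\infty$, however slowly. This gives a precise meaning to the finer value of the capacity suggested in [3].

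## Section 5. Conclusion

For random points with independent continuous coordinates, Bitner's theorem follows from two inequalities that hold in every dimension and for all class sizes $n\ge3$ and $m\ge0$:

$$1-m\left(1-\frac{2}{n+1}\right)^{D}\;\le\;P_n\;\le\;\frac{1}{m+1}\left(1-\frac2n\right)^{-D}.$$

These also explain the constant $4$ in the capacity. One factor of two comes from the two ends of each list, and the other from each class holding about half the points.

The right-hand inequality is the source of the simplification. A small probability of separation would ordinarily be proved by finding the approximate distribution of the number of class $B$ points in $\operatorname{box}(A)$, or by bounding its variance through pairs of points. Moving one point to the other class makes both unnecessary.
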